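# LEAD from a Skew-Symmetric Perspective: Short Proofs of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for two-player games tend to circle their equilibria. The LEAD optimizer of Askari Hemmat, Mitra, Lajoie and Mitliagkas damps this motion, and its main guarantee is linear convergence on quadratic min-max games, in continuous and in discrete time. We give short, self-contained proofs of both halves. In continuous time, skew-symmetry and the Cauchy–Schwarz inequality yield the best constant in the Lyapunov inequality. In discrete time, the parallelogram law and one polynomial identity yield the published rate without solving for an eigenvalue. We also show that both published statements fail for some parameters, and we prove corrected versions.

## 1 Introduction

Adversarial training has made min-max optimization a routine task in machine learning. Its typical difficulty already appears in quadratic games: the interaction between the players rotates the iterates, and gradient descent-ascent can spiral outward (Gidel et al., 2019). Askari Hemmat et al. (2023) oppose this rotation with a magnetic force and friction. They call the resulting method Least Action Dynamics (LEAD).

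Their convergence result has two parts. The continuous-time part (their Theorem 1) expands a Lyapunov function player by player, adds four auxiliary squares, and compares coefficients in a singular basis. The discrete-time part (their Theorem 3) finds the eigenvalues of a $4n\times4n$ matrix by radicals, expands them in series, and applies a spectral-radius theorem. The remainders of these series are not estimated.

We replace both computations with short exact arguments. Our contributions are the following.

- In Section 4.1, we determine exactly which rates satisfy the Lyapunov inequality. This proves the published inequality in every case in which it is true.
- In Section 4.2, we prove the discrete-time rate with an absolute constant. At momentum $\beta=0$ it is exactly the published rate. For small $\beta\ne0$ it includes a term of order $\beta^2$, an order that the original derivation discards.
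- In Section 5, we show that the published statements need these corrections. In particular, $\beta=0$ is the only momentum for which the published discrete-time rate holds for all games.

The convergence proofs are Appendices A and B. Appendices C and D serve only the comparison with the published constants.

## 2 Problem Setting

**Notation.** We use the Euclidean inner product and norm. A scalar added to a matrix denotes that multiple of the identity. The singular values of $\mathbb A\in\mathbb R^{n\times n}$ are $\sigma_j$, with extremes $\sigma_{\min}$ and $\sigma_{\max}$.

**Setting.** The game is
$$\min_X\max_Y\ \frac h2\|X\|^2-\frac h2\|Y\|^2+X^T\mathbb AY,\qquad X,Y\in\mathbb R^n .$$
We assume $h\ge0$ and $h+\sigma_{\min}>0$. These conditions say that the game is convex-concave and that the origin is its only Nash equilibrium.

## 3 Mechanics in Joint Coordinates

Put $Z=(X,Y)$ and
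$$\mathbb J=\begin{bmatrix}0&\mathbb A\\-\mathbb A^T&0\end{bmatrix},\qquad \mathbb K=h+\mathbb J^T\mathbb J=h-\mathbb J^2 .$$
The matrix $\mathbb J$ is skew-symmetric, and $\mathbb J^T\mathbb J=\operatorname{diag}(\mathbb A\mathbb A^T,\mathbb A^T\mathbb A)$. Hence $\mathbb C^{2n}$ has an orthonormal basis of eigenvectors of $\mathbb J$, with eigenvalues $\pm i\sigma_j$.

With friction $\mu>0$ and charge $q$, the equations of motion of LEAD are
$$\ddot Z=-(\mu+q\mathbb J)\dot Z-(h+\mathbb J)Z. \tag{1}$$
This is the system analyzed in the appendix of Askari Hemmat et al. (2023). The display in their main text has a misprint in the $h$ terms.

With step size $\eta$, momentum $\beta$ and coupling $\alpha$, the discrete iterates $\omega_t=(x_t,y_t)$ satisfy
$$\omega_{t+1}=\omega_t+(\beta-\alpha\mathbb J)(\omega_t-\omega_{t-1})-\eta(h+\mathbb J)\omega_t, \tag{2}$$
where $\omega_0$ and $\omega_{-1}$ are arbitrary.

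## 4 Convergence Analysis

### 4.1 Continuous-Time Analysis

Let $W=Z+\mathbb JZ$, and define
$$\mathcal E_t=\tfrac12\|\dot Z+\mu W\|^2+\tfrac12\|\dot Z\|^2+\langle Z,\mathbb KZ\rangle,\qquad \mathcal D_t=\|\dot Z\|^2+\langle Z,\mathbb KZ\rangle .$$
The function $\mathcal E_t\ge0$ is the one introduced by Askari Hemmat et al., with one misprinted $\dot X$ read as $\dot Y$.

**Theorem 1.** *Let $q=\mu+2/\mu$. Along every solution of (1) we have $\dot{\mathcal E}_t=-\mu\mathcal D_t$, so $\mathcal E_t$ is a Lyapunov function. Set*
$$\kappa=\max_j\frac{1+\sigma_j^2}{h+\sigma_j^2},\qquad m=\mu\sqrt\kappa,\qquad \lambda=\frac{m\big(m+\sqrt{m^2+4}\big)}4 .$$
*Then $\dot{\mathcal E}_t\le-\rho\,\mathcal E_t$ holds along all solutions if and only if $\rho\le\rho_*:=\mu/(1+\lambda)$. For such $\rho$,*
$$\boxed{\ \|X\|^2+\|Y\|^2\le\frac{\mathcal E_0}{h+\sigma_{\min}^2}\,e^{-\rho t}.\ } \tag{3}$$

(Proof in Appendix A.)

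### 4.2 Discrete-Time Analysis

Let $\Delta_t=\|\omega_t\|^2+\|\omega_{t-1}\|^2$.

**Theorem 2.** *Let $\eta=\alpha=\frac1{2(\sigma_{\max}+h)}$ and $|\beta|\le\frac1{100}$. Every solution of (2) satisfies, for all $t\ge0$,*
$$\boxed{\ \Delta_{t+1}\le122\,(1-r)^t\,\Delta_0,\ }$$
*where*
$$r=\frac{(1-260\beta^2)\,\sigma_{\min}^2}{4(\sigma_{\max}+h)^2}+\frac{(1+\beta)h}{\sigma_{\max}+h}-\frac{3h^2}{8(\sigma_{\max}+h)^2}>0 .$$

(Proof in Appendix B.)

Each mode of (2) has two characteristic roots. Individually they are awkward complex radicals, but their squared moduli $R_+\ge R_-$ have a simple product, and the parallelogram law bounds their sum. This determines the sign of $(\gamma-R_+)(\gamma-R_-)$ at the proposed contraction factor $\gamma$. Since $R_-<\gamma$ is immediate, the sign gives $R_+\le\gamma$.

## 5 Comparison with the Published Rates

The rates stated by Askari Hemmat et al. (2023) are
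$$\rho_{\rm pub}=\min\left\{\frac\mu{1+\mu},\ \frac{2\mu(\sigma_{\min}^2+h)}{(1+\sigma_{\min}^2+2h)(\mu^2+\mu)+2\sigma_{\min}^2}\right\}$$
in continuous time, and $\Delta_{t+1}\in\mathcal O((1-r_{\rm pub})^t\Delta_0)$ in discrete time, with
$$r_{\rm pub}=\frac{\sigma_{\min}^2}{4(\sigma_{\max}+h)^2}+\frac{(1+\beta/2)h}{\sigma_{\max}+h}-\frac{3h^2}{8(\sigma_{\max}+h)^2}.$$

**Proposition 1.** *Let $q=\mu+2/\mu$.*

1. *Unless both $0<h<1$ and $\mu^2+\mu<1$, we have $\rho_*\ge\rho_{\rm pub}$. Theorem 1 then contains the published continuous-time theorem.*
2. *In the excluded range, (3) holds with $\rho=\rho_{\rm pub}$ once its right side is multiplied by $1+\mu$.*
3. *In that range there are examples for which (3) itself fails with $\rho=\rho_{\rm pub}$.*

(Proof in Appendix C.)

Thus the published exponent is always valid, but the published prefactor and differential inequality are not. The slip occurs where the original proof collects $(\mu^2+\mu+2h)+\sigma_j^2(\mu^2+\mu+2)$ and moves $2h$ inside the factor multiplying $\mu^2+\mu$.

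In discrete time,
$$r-r_{\rm pub}=\beta\eta h-260\beta^2\eta^2\sigma_{\min}^2 .$$
So $r=r_{\rm pub}$ at $\beta=0$, and $r\ge(1-260\beta^2)\,r_{\rm pub}$ for $0\le\beta\le\frac1{100}$. The original derivation works in the regime $\beta^2\approx0$. Some correction is unavoidable, even if an arbitrarily small $\epsilon$ is allowed in the rate.

**Proposition 2.** *Take $\eta=\alpha$ as in Theorem 2. For every $\beta\ne0$ there are a game with $h=0$, a solution of (2), and an $\epsilon>0$ such that $\Delta_t\notin\mathcal O((1-r_{\rm pub}+\epsilon)^t)$.*

(Proof in Appendix D.)

## 6 Related Work

**Game Optimization:** The closest work is Askari Hemmat et al. (2023). The method, the function $\mathcal E_t$, the choices of $q,\eta,\alpha$ and the form of the discrete rate are theirs. We know of no later proof of their rates. Reducing a linear game to scalar modes is standard (Gidel et al., 2019). The resulting quadratic appears in their Theorem 2, and we rederive it in one line.

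For $h=\beta=0$ and $\alpha=\eta$, (2) is the optimistic gradient method of Popov (1980). In that case Zhang and Yu (2020) and de Montbrun and Renault (2022) give exact spectral analyses, with a sharper ratio than the one above. Those analyses concern bilinear games and do not cover $h>0$. Malitsky and Tam (2020) prove convergence of related inertial and three-operator schemes for general monotone problems.

One could also apply Schur's test for complex quadratics, as stated by Zhang, Poupart and Yu (2022). At the radius needed here it leads, already for $\beta=0$, to an inequality of degree eight in two variables. Vieta's formulas and the parallelogram law are equally classical. What we add is the estimate that reduces the question to the identity (9) below.

**Dynamical Systems:** Lyapunov functions built from a squared combination of position and velocity are familiar from Su, Boyd and Candès (2016). Chavdarova, Jordan and Zampetakis (2023) study, in joint coordinates, a related second-order equation for the optimistic gradient method. Adjusting an energy by a multiple of $\|Z\|^2$, as in Appendix C, is a standard device for damped oscillators.

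## 7 Conclusion and Future Direction

Linear convergence of LEAD on quadratic games follows from skew-symmetry and elementary inequalities. No series expansion, block determinant or spectral-radius theorem is needed. We have not optimized the constants $122$, $260$ and $\frac1{100}$, and the best rate at larger momentum is not addressed here. Our proofs use that the two players have the same scalar curvature, so general convex-concave games will need a further idea.

## Appendix A: Proof of Theorem 1

Write $V=\dot Z$ and $G=(h+\mathbb J)Z$. Skew-symmetry gives $\langle U,\mathbb JU\rangle=0$ for every real vector $U$, and therefore
$$\langle W,G\rangle=\langle Z,\mathbb KZ\rangle,\qquad \mathbb JW+\mathbb KZ=G,\qquad \|W\|^2=\|Z\|^2+\|\mathbb JZ\|^2\le\kappa\langle Z,\mathbb KZ\rangle. \tag{4}$$

By (1) and the choice of $q$, we have $\frac d{dt}(V+\mu W)=-G-\frac2\mu\mathbb JV$. The three summands of $\mathcal E_t$ thus have derivatives
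$$-\langle V,G\rangle-\mu\langle W,G\rangle+2\langle V,\mathbb JW\rangle,\qquad -\mu\|V\|^2-\langle V,G\rangle,\qquad 2\langle V,\mathbb KZ\rangle .$$
By (4), their sum is $-\mu\mathcal D_t$.

Put $v=\|V\|$ and $k=\langle Z,\mathbb KZ\rangle^{1/2}$. Cauchy–Schwarz and (4) give
$$\mathcal E_t-\mathcal D_t=\mu\langle V,W\rangle+\tfrac{\mu^2}2\|W\|^2\le mvk+\tfrac{m^2}2k^2\le\lambda(v^2+k^2)=\lambda\mathcal D_t, \tag{5}$$
because $\lambda$ is the larger eigenvalue of $\frac12\begin{bmatrix}0&m\\m&m^2\end{bmatrix}$. Hence $\dot{\mathcal E}_t\le-\rho_*\mathcal E_t$. Integrating and using $\mathcal E_t\ge k^2\ge(h+\sigma_{\min}^2)\|Z\|^2$ proves (3).

Equality holds in (5) when $Z$ is an eigenvector of $\mathbb J^T\mathbb J$ attaining $\kappa$ and $V$ is a suitable positive multiple of $W$. Starting from these data shows that no $\rho>\rho_*$ works. ∎

## Appendix B: Proof of Theorem 2

**Modes.** Expand $\omega_t$ in an orthonormal eigenbasis of $\eta\mathbb J$. Let $u_t$ be a coordinate with eigenvalue $is$. Conjugating $u_t$ if necessary, we may assume $s=\eta\sigma_j\ge0$. Put $a=\eta h$ and $c=1+\beta-a$. Then $a+s\le\frac12$, and (2) reads
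$$u_{t+1}=(c-2is)\,u_t-(\beta-is)\,u_{t-1}.$$
Let $z_\pm$ be the characteristic roots, ordered so that $R_\pm=|z_\pm|^2$ satisfy $R_+\ge R_-$. We will show that
$$R_+\le\gamma:=1-2(1+\beta)a+\tfrac32a^2-(1-260\beta^2)s^2 .$$

Since $s\ge\eta\sigma_{\min}$, we have $\gamma\le1-r<1$. We also have
$$\gamma\ge0.74-a\ge0.24,\qquad (1+2a)\gamma\le1-a^2+4a|\beta|-\tfrac34s^2\le1+4\beta^2-\tfrac34s^2 . \tag{6}$$
The first bound uses $(1-a)^2-s^2\ge\frac34-a$. The second uses $(1+2a)(1-2a+\frac32a^2)=1-\frac52a^2+3a^3\le1-a^2$.

**Product and sum.** Vieta's formulas give $R_+R_-=s^2+\beta^2$, so
$$R_-\le s+|\beta|\le0.51-a\le\left(\tfrac56\right)^2\gamma. \tag{7}$$
It therefore suffices to prove $(\gamma-R_+)(\gamma-R_-)\ge0$.

Vieta's formulas also give $(z_+-z_-)^2=d+4is(a-\beta)$, where $d=c^2-4\beta-4s^2$. By the parallelogram law $2(R_++R_-)=|z_++z_-|^2+|z_+-z_-|^2$,
$$R_++R_-=c^2-2\beta+y,\qquad y=\tfrac12\Big(\sqrt{d^2+16s^2(a-\beta)^2}-d\Big). \tag{8}$$
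Thus $y\le\delta$ whenever $\delta\ge0$, $\delta+d\ge0$ and $\delta(\delta+d)\ge4s^2(a-\beta)^2$.

**The identity.** Define the nonnegative numbers
$$\delta_0=\tfrac12a^2+2as^2,\qquad L=2a-3a^2+\tfrac14\delta_0 .$$
Expanding both sides shows that
$$\delta_0L-4a^2s^2=\tfrac1{16}a^2(4s^2-3a)^2+a^3(1-2a-4s^2). \tag{9}$$
The right side is nonnegative, since $4s^2\le2s\le1-2a$.

**The case $\beta=0$.** Here $d\ge(1-a)^2-(1-2a)^2=2a-3a^2$, so $\delta_0+d\ge L$. By (9), $y\le\delta_0$. Then (8) gives $R_++R_-\le\gamma+(1+2a)s^2$, and by (6),
$$(\gamma-R_+)(\gamma-R_-)\ge s^2\big(1-(1+2a)\gamma\big)\ge0 .$$

**From roots to iterates.** The recursion factors as $u_{t+1}-z_+u_t=z_-(u_t-z_+u_{t-1})$. Hence
$$u_t=z_+^tu_0+(u_0-z_+u_{-1})\sum_{\ell=1}^tz_+^{t-\ell}z_-^\ell .$$
Using $R_+\le\gamma$, (7) and $\sum_{\ell\ge1}(5/6)^\ell=5$, we get
$$|u_t|^2\le\gamma^t\big(6|u_0|+5|u_{-1}|\big)^2\le61\,(1-r)^t\big(|u_0|^2+|u_{-1}|^2\big).$$
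Summing over the modes at times $t$ and $t+1$ gives the theorem. This completes the proof of the published rate at $\beta=0$.

**Adding momentum.** Only the sign of $(\gamma-R_+)(\gamma-R_-)$ remains to be checked. The expression
$$\delta_0+\tfrac34s^4+(1-a)^2-4s^2-L=\tfrac34(\delta_0+s^4)+(1-2a)^2-4s^2$$
decreases in $s$ on $[0,\frac12-a]$. At the right endpoint it equals $\frac34(\frac1{16}+a^4)\ge\frac3{64}$. Also $d\ge(1-a)^2-4s^2-3|\beta|$. So the choice $\delta=\delta_0+\frac34s^4+240\beta^2s^2$ satisfies
$$\delta+d\ge L+\tfrac3{64}-\tfrac3{100}\ge L+\tfrac1{60}.$$
By Cauchy–Schwarz and (9),
$$\delta(\delta+d)\ge(\delta_0+240\beta^2s^2)\big(L+\tfrac1{60}\big)\ge(2as+2|\beta|s)^2\ge4s^2(a-\beta)^2 .$$
Hence $y\le\delta$, and (8) gives $R_++R_-\le\gamma+\beta^2+s^2(1+2a+\frac34s^2-20\beta^2)$. Finally, by (6),
$$(\gamma-R_+)(\gamma-R_-)\ge\big(\beta^2+\tfrac34s^4\big)(1-\gamma)+\beta^2s^2(20\gamma-4)\ge0 .\qquad∎$$

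## Appendix C: Proof of Proposition 1

Put $g=h+\sigma_{\min}^2$ and $\nu=\mu^2+\mu$. Then
$$\frac\mu{\rho_{\rm pub}}=1+\max\{\mu,B\},\qquad B=\frac{(1+\sigma_{\min}^2)\nu+2h(\nu-1)}{2g}.$$

**Part 1.** We need $\lambda\le\max\{\mu,B\}$. Note that $\lambda\le\frac12(m^2+m)\le\frac\nu2\max\{\kappa,1\}$.

If $h\le1$, then $\kappa=(1+\sigma_{\min}^2)/g\ge1$. So $\lambda\le B$ whenever $h=0$ or $\nu\ge1$.

If $h\ge1$, then $\kappa\le1$ and $\lambda\le\nu/2$. For $\mu\le1$ this is at most $\mu$. For $\mu\ge1$ it is at most $B$, because $2(\nu-1)\ge\nu$.

**Part 2.** Here $\mu<\frac23$. The rate $\rho=\rho_{\rm pub}$ satisfies $\mu-\rho\ge\rho\mu$ and $\rho\le2g/(1+\mu)$. In the notation of Appendix A,
$$N:=\tfrac{\rho\mu}2\|Z\|^2\le\tfrac\mu{1+\mu}k^2\le\tfrac25k^2 .$$
Let $F=\mathcal E-N$. From $\dot{\mathcal E}=-\mu\mathcal D$ and the first equality in (5),
$$\dot F+\rho F=-(\mu-\rho)(\mathcal D-N)+\rho\mu\Big(\langle V,\mathbb JZ\rangle+\tfrac\mu2\|\mathbb JZ\|^2\Big).$$
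The last bracket is at most $v^2+(\frac14+\frac13)k^2\le\mathcal D-N$. Hence $\dot F\le-\rho F$, and
$$\frac{g\|Z\|^2}{1+\mu}\le k^2-N\le F_t\le\mathcal E_0e^{-\rho t}.$$

**Part 3.** Take $n=1$, $\mathbb A=0$ and $h=\mu/2$, so that $\rho_{\rm pub}=\mu/(1+\mu)^2$. With $\theta=\sqrt{h(1-\mu/2)}$, the functions
$$X=\theta^{-1}e^{-\mu t/2}\sin\theta t,\qquad Y=0$$
solve (1), and $\mathcal E_0=1$. At $t=\pi/(2\theta)$, as $\mu\to0$,
$$hX^2e^{\rho_{\rm pub}t}=\frac{e^{-(\mu-\rho_{\rm pub})t}}{1-\mu/2}=1+\frac\mu2+\mathcal O(\mu^{3/2}).$$
This exceeds $1$ for small $\mu$, so (3) fails. By continuity it also fails for small $\mathbb A>0$. ∎

## Appendix D: Proof of Proposition 2

Take $h=0$ and $\mathbb A=\operatorname{diag}(1,2s)$ with $0<s<\frac12$. Then $\eta=\frac12$ and $r_{\rm pub}=s^2$. Consider the mode $is$ of Appendix B. The formulas $R_+R_-=s^2+\beta^2$ and (8) hold for every real $\beta$.

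If $|\beta|\ge1$, then $R_+>1$. If $0<|\beta|<1$, then as $s\to0$ we have $R_-\to\beta^2$ and
$$(1-R_+)(1-R_-)=s^2-y=s^2-\frac{4\beta^2s^2}{(1-\beta)^2}+\mathcal O(s^4).$$
Therefore
$$\frac{1-R_+}{s^2}\longrightarrow\frac{1-3\beta}{(1-\beta)^3}=1-\frac{\beta^2(3-\beta)}{(1-\beta)^3}<1 .$$

In both cases $R_+>1-r_{\rm pub}+\epsilon$ for some $s$ and some $\epsilon>0$. Let $e$ be a unit eigenvector for this mode. The real and imaginary parts of $z_+^te$ both solve (2), and their squared norms sum to $R_+^t$. At least one of them is the required solution. ∎
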